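# THE CRITICAL COVERAGE OF HEAD-TAIL SOFTMAX TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language model can be trained by scoring its frequent tokens exactly and only a fraction $\rho$ of the remaining tail at each position. We determine how small that fraction can be. If the tail holds at most a share $\tau$ of the predicted probability, convex cross-entropy training has a sharp threshold at

$$\tau\cdot\sup_{a>0}\frac{\log\big(1+\frac{1-\rho}{\rho}(e^a-1)^2\big)}{2a}=1 .$$

Above this critical coverage, an explicit sampled loss attains the full softmax's minimax rate $n^{-1/2}$ from $n$ positions. Below it, every learner is polynomially slower in the worst case, even with adaptive candidates and unlimited computation. The critical coverage is about 2% at $\tau=0.3$ and asymptotic to $0.162\,\tau^2$ for small $\tau$. With no bound on the tail it is exactly one half, and the optimal rate below it is $n^{-\rho/(2-2\rho)}$ up to logarithms. Under independent sampling, our loss and its gradient are exactly unbiased for cross-entropy in any differentiable model. No constant depends on the vocabulary size or the range of the logits.

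## 1 INTRODUCTION

The output layer of a compact language model can take over a quarter of its training FLOPs. Head-tail sampled softmax (HTSS; Anonymous, 2027) reduces that cost by summing the most frequent tokens exactly and importance-sampling the others. Its main setting is the *coverage*, the fraction of the vocabulary scored. A sweep puts it near one third, and at much lower coverage the method loses to cross-entropy (CE) at equal compute.

A sweep cannot show whether such a limit belongs to one estimator or to all of them. Existing theory leaves this open. The HTSS gradient has bias of order $\chi^2/M$ with $M$ draws, and the proposal mismatch $\chi^2$ can be as large as the vocabulary. Lin et al. (2025) prove that every fixed-size sampled estimator has some bias, which does not say what the bias costs in training.

We show that a limit exists for all learners, and we compute it. Sampling a token with probability $\pi$ carries a price $\gamma(\pi)$ per unit of its predicted mass. The mass summed exactly pays that price. When it covers the total, training converges at the rate of the full softmax. When it falls short, no use of the sampled logits can guarantee that rate.

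**Contributions.** (i) We construct *Laplace sampled softmax* (LSS), an exactly unbiased sampled loss with non-asymptotic variance bounds (§3). (ii) We prove that the condition under which those bounds hold is the sharp threshold for all learners, including when coverage varies across frequency bands (Theorem 1). (iii) Without any assumption on the logits, we find the optimal rate at every coverage up to logarithms (Theorem 2).

## 2 RELATED WORK

**Sampled softmax.** Importance-sampled normalizers go back to Bengio & Senécal (2008) and Jean et al. (2015), and the exact head to Botev et al. (2017). Rawat et al. (2019), Pu et al. (2026) and Anonymous (2027) analyze the bias of particular estimators. Ranking-based noise-contrastive estimation is consistent for well-specified models (Ma & Collins, 2018). We ask for the CE optimum under any data distribution. Fagan & Iyengar (2018) obtain unbiased updates on a fixed dataset by optimizing an auxiliary variable per example. LSS keeps no such state.

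**Impossibility results.** Lin et al. (2025) exclude exact unbiasedness from a proper subset of fixed size. Zhang (2026) shows that an exact sampler must sometimes read every weight. LSS is compatible with both, because independent sampling selects the whole vocabulary with positive probability. Our learners abort whenever the sample exceeds its cap, at negligible cost.

**Debiasing.** Randomized truncation, multilevel and coupling methods give unbiased estimates of functions of a mean (Blanchet & Glynn, 2015; Chopin et al., 2024; Deligiannidis et al., 2024). Their sample counts are unbounded, and their guarantees depend on moments of the weights. Writing a reciprocal normalizer as an integral of exponentials is a known device (Lyne et al., 2015). Cohen & Kaplan (2011) study unbiased estimates of a maximum under independent sampling.

**Estimating the unseen.** Alternating corrections for subsampling are due to Goodman (1949) and Good & Toulmin (1956). In lossy population recovery (Dvir et al., 2012; Moitra & Saks, 2013), Polyanskiy et al. (2017) found a phase transition at sampling rate one half and the exponent below it. This is the closest earlier work. Theorem 2 inherits both numbers, and its lower bound uses a lemma from that line (Polyanskiy & Wu, 2021). Its upper bound adapts their complex-analytic method to a whole gradient. Theorem 1 concerns real weights with a bounded total, and its threshold does not follow from those results.

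## 3 METHOD

**Notation.** The vocabulary is split into a nonempty head $H$ and a tail $T$. At a position with target $t$, token $c$ has score $s_c$, weight $w_c=e^{s_c}$ and parameter gradient $\phi_c=\nabla s_c$. Let $Z=\sum_c w_c$, $p_c=w_c/Z$ and $\bar\phi=\sum_c p_c\phi_c$. Then $\mathcal L_{\rm CE}=-s_t+\log Z$ and $\nabla\mathcal L_{\rm CE}=\bar\phi-\phi_t$.

**Candidate sets.** The tokens in $H\cup\{t\}$ are always scored. Their total weight is $W_0$ and their mass is $m_0=W_0/Z$. Each token of $T_t=T\setminus\{t\}$ enters the sample $S$ independently with probability $\pi_c\in(0,1)$. We write $y_c=\mathbb 1[c\in S]/\pi_c$ and $\lambda(\pi)=(1-\pi)/\pi$, so $y_c$ has mean 1 and variance $\lambda_c=\lambda(\pi_c)$.

### 3.1 BIAS AT CONSTANT COVERAGE

An unbiased estimate of $Z$ can leave a large bias in the gradient. Suppose the target is in the head, one tail token holds half the mass, and the rest of the tail is negligible. With $0.3|T|$ uniform draws from a large tail, that token is drawn $N\sim\mathrm{Poisson}(0.3)$ times. The HTSS gradient then gives the head an expected mass of $\mathbb E[1/(1+N/0.3)]\approx0.80$, against a true mass of $0.5$. The error does not shrink as the vocabulary grows.

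### 3.2 ESTIMATING THE LAPLACE TRANSFORM

The quantity $e^{-uZ}$ is a product over tokens, so each factor can be corrected separately:

$$\hat E(u)=e^{-uW_0}\prod_{c\in S}\Big(1-\frac{1-e^{-uw_c}}{\pi_c}\Big),\qquad \mathbb E\,\hat E(u)=e^{-uZ}.\tag{1}$$

Frullani's integral $\log Z=\int_0^\infty(e^{-u}-e^{-uZ})\,du/u$ is affine in $e^{-uZ}$. We therefore define

$$\mathcal L_{\rm LSS}=-s_t+\int_0^\infty\frac{e^{-u}-\hat E(u)}{u}\,du .\tag{2}$$

Its gradient is $-\phi_t+\int_0^\infty f(u)\,du$, where $f(u)=-\nabla\hat E(u)/u$. The loss and gradient use only the scored tokens, and both are exactly unbiased (Prop. 1).

### 3.3 WHAT THE EXACT HEAD PAYS FOR

Factors in Eq. (1) can be negative and exceed 1 in magnitude. The second moment of token $c$'s factor is $e^{-2a}+\lambda_c(1-e^{-a})^2$, where $a=uw_c$. Its largest growth rate defines the *price*

$$\gamma(\pi)=\sup_{a>0}\frac1{2a}\log\Big(e^{-2a}+\lambda(\pi)(1-e^{-a})^2\Big).\tag{3}$$

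The price is zero on $[1/2,1)$ and positive below $1/2$ (Lemma 1). The exact factor $e^{-uW_0}$ decays, and the balance of growth and decay is the *margin*

$$\eta=m_0-\sum_{c\in T_t}\gamma(\pi_c)\,p_c .\tag{4}$$

Let $B=\max_{c\in T_t}\|\phi_c-\bar\phi\|$. Whenever $\eta>0$, Prop. 1 gives

$$\operatorname{tr}\operatorname{Cov}(\nabla\mathcal L_{\rm LSS})\le B^2\min\Big\{\frac1{\eta^{2}}-1,\ \ \frac1{\eta^{4}}\sum_{c\in T_t}\frac{p_c^2}{\pi_c}\Big\}.\tag{5}$$

Apart from the factor $\eta^{-4}$, the second expression is the leading-order variance bound for HTSS (Anonymous, 2027, Cor. 1), with $\pi_c$ replacing a token's expected count. Here it holds with no remainder and no bias.

### 3.4 COST

Given the scores, $f(u)$ is a combination of the scored $\phi_c$ whose coefficients take $O(|H|+|S|)$ scalar operations. One random value of $u$ can replace the integral. This keeps the gradient exactly unbiased, with variance bounded in terms of the margin (Cor. 1).

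## 4 THE CRITICAL COVERAGE

### 4.1 PROTOCOL

**Problems.** A position consists of a target and affine scores $s_c(\theta)=o_c+\langle\phi_c,\theta\rangle$, with arbitrary real offsets $o_c$ and $\|\phi_c\|\le1$. The parameter $\theta$ lies in the Euclidean unit ball, in any finite dimension. A problem is a distribution over positions with finite risk $L(\theta)=\mathbb E\,\mathcal L_{\rm CE}$. Training an output layer on bounded features is an example.

**Learners.** The tail is partitioned into bands $T_1,\dots,T_J$ with coverages $\rho_j\in(0,1)$. A learner receives $n$ independent positions. For each, it sees $t$ and $(o_c,\phi_c)$ on $H\cup\{t\}$, and it may query $(o_c,\phi_c)$ for at most $\rho_j|T_j|$ distinct tokens of band $j$. Queries may be adaptive and interleaved across positions. Memory and computation are unrestricted. The learner returns $\hat\theta$ in the ball. The minimax excess risk is

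$$R_n=\inf_{\text{learners}}\ \sup_{\text{problems}}\ \Big(\mathbb E\,L(\hat\theta)-\min_{\|\theta\|\le1}L(\theta)\Big).$$

With the full softmax, stochastic gradient descent (SGD) achieves $2/\sqrt n$.

### 4.2 BOUNDED TAIL MASS

**Setup.** Fix $\kappa_1,\dots,\kappa_J\in(0,\infty)$. We admit the problems in which, almost surely and for every $\theta$ in the ball,

$$\sum_{c\in T_j\setminus\{t\}}w_c\le\kappa_jW_0\qquad(j=1,\dots,J).\tag{6}$$

Write $\kappa=\sum_j\kappa_j$ and define the *load*

$$\Lambda=\sum_{j}\kappa_j\,\gamma(\rho_j).$$

**Theorem 1** (critical coverage). *There are positive constants $c,C,\alpha,n_0$, depending only on $(\kappa_j,\rho_j)_{j\le J}$, such that the following hold whenever $n\ge n_0$ and $\min_j|T_j|\ge(\log n)^3$.*

*(a) If $\Lambda<1$, then*
$$\frac c{\sqrt n}\le R_n\le\frac{1+\kappa}{1-\Lambda}\cdot\frac{2+C/\log n}{\sqrt n}.$$
*SGD on $\mathcal L_{\rm LSS}$ attains the upper bound. The lower bound holds even when every token is scored.*

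*(b) If $\Lambda=1$, then $c\,n^{-1/2}\le R_n\le C\,n^{-1/2}\log n$.*

*(c) If $\Lambda>1$, then $c\,n^{-1/2+\alpha}\le R_n\le C\,n^{-1/(2\Lambda)}\log n$.*

*The lower bounds hold for nonempty bands of every size.*

**Takeaway.** Sampled training keeps the full softmax's exponent if and only if $\Lambda\le1$. A fixed coverage changes the cost of a step by a constant factor, so extra steps cannot make up the worst-case loss when $\Lambda>1$.

**The critical coverage is quadratic in a small tail mass.** With one band, Eq. (6) says that the sampled part of the vocabulary has mass at most $\tau=\kappa/(1+\kappa)$. The threshold becomes $\tau(1+\gamma(\rho))=1$, the formula in the abstract (Table 1). By Lemma 1, the critical coverage is asymptotic to $c_0^2\tau^2$ as $\tau\to0$, where
$$c_0=\max_{x>0}\frac{\log(1+x^2)}{2x}\approx0.402 .$$

Table 1: **The threshold for one band**, from numerical maximization of Eq. (3).

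| Coverage $\rho$ | 0.5 | 0.4 | 0.3 | 0.2 | 0.1 | 0.05 | 0.02 | 0.01 |
|---|---|---|---|---|---|---|---|---|
| Price $\gamma(\rho)$ | 0 | 0.051 | 0.142 | 0.302 | 0.672 | 1.20 | 2.24 | 3.42 |
| Critical tail mass | 1 | 0.95 | 0.88 | 0.77 | 0.60 | 0.45 | 0.31 | 0.23 |

**The threshold gives an allocation rule.** At small coverages, $\Lambda\sim c_0\sum_j\kappa_j/\sqrt{\rho_j}$. By Hölder's inequality, a fixed value of that sum is reached with the fewest candidates $\sum_j\rho_j|T_j|$ when $\rho_j\propto(\kappa_j/|T_j|)^{2/3}$.

### 4.3 NO ASSUMPTION ON THE LOGITS

**Setup.** We take one band with coverage $\rho$ and drop Eq. (6).

**Theorem 2** (unrestricted logits). *There are positive constants $c,C,n_0$, depending only on $\rho$, such that the following hold whenever $n\ge n_0$ and $|T|\ge(\log n)^3$. If $\rho>1/2$, then $c/\sqrt n\le R_n\le C/\sqrt n$, attained by SGD on $\mathcal L_{\rm LSS}$. If $\rho\le1/2$, then*
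$$\frac{c}{\log n}\;n^{-\frac{\rho}{2(1-\rho)}}\le R_n\le C(\log n)^2\;n^{-\frac{\rho}{2(1-\rho)}}.$$

**Takeaway.** Any fixed fraction above half of the tail suffices for all logits. At one third, guaranteeing excess risk $\epsilon$ takes $\epsilon^{-4}$ positions up to logarithms, against $\epsilon^{-2}$ for CE.

## 5 CONCLUSION

The coverage needed to train at the rate of cross-entropy is set by one inequality, linear in the mass of each band. An explicit unbiased loss attains the rate on one side of it, and no learner attains it on the other. The exact head moves this boundary, from half the vocabulary down to a fraction quadratic in the tail's mass.

**Limitations.** We report no experiments. The minimax theorems concern affine scores, although Prop. 1 applies to any differentiable model. The lower bounds use misspecified problems, and we do not claim that they explain the break-even coverage measured for HTSS. Eq. (6) must hold at every position, which is stronger than a bound on the average tail mass. The cap also applies at every position, as it does for a fixed-size logit block. Under an average budget there is no threshold, since one can run the full softmax on a fraction of the positions. The exact exponent for $1<\Lambda<\infty$ remains open.

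## A THEORY

App. §A.1 analyzes LSS, and App. §A.2 constructs the estimator for unrestricted logits at low coverage. App. §A.3 proves the upper bounds of both theorems, and App. §A.4 proves the lower bounds.

**Standing notation.** For $A\subseteq T_t$, put
$$\chi_A=\prod_{c\in A}(1-y_c),\qquad\lambda_A=\prod_{c\in A}\lambda_c,\qquad P_A(u)=\prod_{c\in A}(e^{up_c}-1).$$
By independence, $\mathbb E\chi_A=0$ for $A\ne\emptyset$, and for deterministic vectors $z_A$,
$$\mathbb E\Big\|\sum_A\chi_Az_A\Big\|^2=\sum_A\lambda_A\|z_A\|^2.\tag{7}$$
We use Eq. (3) in the equivalent form
$$1+\gamma(\pi)=\sup_{a>0}\frac{\log\big(1+\lambda(\pi)(e^a-1)^2\big)}{2a}.\tag{8}$$

### A.1 UNBIASEDNESS AND VARIANCE

**Lemma 1** (the price). *The function $\gamma$ is locally Lipschitz on $(0,1)$ and zero on $[1/2,1)$. On $(0,1/2)$ it is positive and strictly decreasing, and its supremum is attained. As $\pi\to0$, $\sqrt\pi\,\gamma(\pi)\to c_0$.*

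*Proof.* The expression maximized in Eq. (3) tends to $-1$ as $a\to0$ and to $0$ as $a\to\infty$. If $\lambda\le1$, the logarithm's argument is at most 1, so $\gamma=0$. If $\lambda>1$, the argument exceeds 1 for large $a$. The supremum is then positive and attained, hence strictly increasing in $\lambda$.

For $b\ge1$, convexity gives $\sqrt b\,(e^a-1)\le e^{\sqrt b\,a}-1$. Multiplying $\lambda$ by $b$ therefore multiplies Eq. (8) by a factor in $[1,\sqrt b]$. This proves the Lipschitz claim.

Substituting $x=\sqrt\lambda(e^a-1)$ turns Eq. (8) into
$$\sup_{x>0}\frac{\log(1+x^2)}{2\log(1+x/\sqrt\lambda)}.$$
For $x\ge\lambda$ the ratio is at most 2, since $1+x^2\le(1+\sqrt x)^4$. For $x\le\lambda$, use $1/z\le1/\log(1+z)\le1/z+1/2$. The supremum is thus $c_0\sqrt\lambda+O(\log\lambda)$. □

**Lemma 2** (growth of the product). *Let $Q(u)=\sum_A\lambda_AP_A(u)^2$ and $\sigma^2=\sum_{c\in T_t}p_c^2/\pi_c$. For $u\ge0$ and $\eta$ of either sign,*
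$$e^{-u}\sqrt{Q(u)}\le e^{-\eta u},\qquad e^{-u}\sqrt{Q(u)-1}\le\sigma u\,e^{-\eta u}.$$

*Proof.* We have $Q=\prod_c(1+x_c)$ with $x_c=\lambda_c(e^{up_c}-1)^2$. By Eq. (8),
$$\log Q\le2u\sum_{c\in T_t}p_c(1+\gamma(\pi_c))=2u(1-\eta),$$
which is the first bound.

Cauchy–Schwarz gives $e^{2up_c}\le(1+1/\lambda_c)(1+x_c)$. Since $1+\lambda_c=1/\pi_c$,
$$\frac{x_c}{1+x_c}\le\frac{(1-e^{-up_c})^2}{\pi_c}\le\frac{u^2p_c^2}{\pi_c}.$$
Hence $1-1/Q\le\sum_cx_c/(1+x_c)\le u^2\sigma^2$, and the second bound follows from the first. □

**Proposition 1** (the LSS gradient). *For any differentiable scores:*

*(i) $\mathbb E\,\mathcal L_{\rm LSS}=\mathcal L_{\rm CE}$ and $\mathbb E\,\nabla\mathcal L_{\rm LSS}=\nabla\mathcal L_{\rm CE}$.*

*(ii) If $\eta>0$, Eq. (5) holds.*

*(iii) If all $\|\phi_c\|\le1$ and all $\pi_c\ge\pi>1/2$, then $\|\nabla\mathcal L_{\rm LSS}\|\le4\pi/(2\pi-1)$ for every sample.*

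**Corollary 1** (one node, and truncation). *Let all $\|\phi_c\|\le1$.*

*(i) Let $\eta>0$, and let $X$ be independent of $S$ with density $(1+x)^{-2}$ on $(0,\infty)$. Then $(1+X)^2f(X/W_0)/W_0$ has mean $\bar\phi$ and second moment at most $10/\eta^3$.*

*(ii) Let $\ell\ge1$ satisfy $\eta\ge(1-\ell)m_0$, and let $U>0$. As an estimate of $\bar\phi$, the integral $\int_0^{U/W_0}f(u)\,du$ has bias at most $e^{-U}$ and $L^2$ norm at most $(U/m_0)\,e^{1+(\ell-1)(U+1)}$.*

*Proof of Proposition 1 and Corollary 1.* **Unbiasedness.** Write the product in Eq. (1) as $\prod_{c\in T_t}(1-y_c+y_ce^{-uw_c})$ and expand it. This expresses $\hat E$ as a finite combination of decaying exponentials with coefficients summing to 1. It justifies differentiating under the integral, and Frullani's formula gives
$$\mathcal L_{\rm LSS}=-s_t+\sum_{A\subseteq T_t}\ \prod_{c\in A}y_c\prod_{c\in T_t\setminus A}(1-y_c)\ \log\Big(W_0+\sum_{c\in A}w_c\Big).\tag{9}$$
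The coefficient of $A=T_t$ has mean 1 and all others have mean 0. This proves Prop. 1(i).

**Variance.** Multiplying all weights by $b>0$, with the $\phi_c$ fixed, replaces $f(u)$ by $bf(bu)$ and changes none of our gradient estimators. We may therefore take $Z=1$ after differentiating. The identity
$$\hat E(u)=e^{-uZ}\prod_{c\in T_t}\big(1+(1-y_c)(e^{uw_c}-1)\big)$$
then gives $f=\sum_A\chi_Af_A$, where
$$f_A(u)=e^{-u}\Big(P_A(u)\,\bar\phi-\sum_{c\in A}p_ce^{up_c}P_{A\setminus\{c\}}(u)\,\phi_c\Big).\tag{10}$$
The scalars in the last sum are nonnegative and add up to $P_A'(u)$.

Let $I_A=\int_0^\infty e^{-u}P_A\,du$. For $A\neq\emptyset$ we have $P_A(0)=0$ and $e^{-u}P_A\le e^{-m_0u}$, so integration by parts gives $\int_0^\infty e^{-u}P_A'\,du=I_A$. Thus $\int f_A$ is $I_A$ times a convex combination of the vectors $\bar\phi-\phi_c$, and $\|\int f_A\|\le BI_A$.

By Eq. (7), the total variance is at most $B^2\sum_{A\ne\emptyset}\lambda_AI_A^2$. Minkowski's integral inequality and Lemma 2 give
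$$\Big(\sum_A\lambda_AI_A^2\Big)^{1/2}\le\frac1\eta,\qquad\Big(\sum_{A\ne\emptyset}\lambda_AI_A^2\Big)^{1/2}\le\frac\sigma{\eta^2}.$$
Since $I_\emptyset=1$, Prop. 1(ii) follows.

**Boundedness.** Rank the tokens by $s_c+G_c$, with independent standard Gumbel variables $G_c$. By the Gumbel-max identity, the top token of any fixed set follows the softmax on that set. Let $c_*$ be the top token of $H\cup\{t\}$, and let $c_0,\dots,c_{m-1}$ be the tokens of $T_t$ ranked above it, best first. Consider
$$\phi_{c_*}+\sum_{j<m}y_{c_j}\prod_{i<j}(1-y_{c_i})\,(\phi_{c_j}-\phi_{c_*}).\tag{11}$$
If $y$ is the indicator of a set $A$, this is the $\phi$ of the top token of $H\cup\{t\}\cup A$. Its Gumbel average is then $\nabla\log(W_0+\sum_{c\in A}w_c)$.

That average and the gradient of the sum in Eq. (9) are multilinear in $y$ and agree on $\{0,1\}^{T_t}$, so they agree for all $y$. At the sampled $y$, the nonzero coefficients in Eq. (11) are successively at most $\lambda(\pi)^r/\pi$ in magnitude, for $r=0,1,\dots$. These bounds sum to $1/(2\pi-1)$. Hence $\|\nabla\mathcal L_{\rm LSS}\|\le2+2/(2\pi-1)$, which is Prop. 1(iii).

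**The corollary.** Each $P_A$ is convex on $[0,\infty)$, so $P_A(u)+P_A'(u)\le P_A(u+1)$. Eqs. (7) and (10) and Lemma 2 now give
$$\mathbb Ef(u)=e^{-u}\bar\phi,\qquad\big(\mathbb E\|f(u)\|^2\big)^{1/2}\le e^{1-\eta(u+1)}.\tag{12}$$
In (i), the mean is $\int\mathbb Ef=\bar\phi$. As $\eta\le m_0\le1$, the second moment is at most
$$\frac{e^2}{m_0}\int_0^\infty(1+m_0u)^2e^{-2\eta u}du\le\frac{5e^2}{4\eta^3}<\frac{10}{\eta^3}.$$
In (ii), the mean is $(1-e^{-U/m_0})\bar\phi$. On the range of integration, $-\eta(u+1)\le(\ell-1)(U+1)$. Minkowski's inequality applied to Eq. (12) completes the proof. □

### A.2 UNRESTRICTED LOGITS AT LOW COVERAGE

**Proposition 2** (damped rank weights). *Let all $\pi_c=\pi\le1/2$, all $\|\phi_c\|\le1$, and $\beta\ge1$. There is an estimator $\hat\phi$, using only scored tokens, such that for all logits*
$$\|\mathbb E\hat\phi-\bar\phi\|\le C\beta e^{-\beta\pi/2},\qquad\|\hat\phi\|\le C\beta^2e^{\beta(1/2-\pi)}.$$
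*The constant $C$ is uniform for $\pi$ bounded away from 0.*

*Proof.* **Rank weights.** Use the ranking of Eq. (11). Let $\phi_{(0)},\phi_{(1)},\dots$ belong to the *sampled* tokens above $c_*$, best first. For a power series $h(x)=\sum_rh_rx^r$, set
$$\hat\phi=\phi_{c_*}+\frac1\pi\sum_rh_r(\phi_{(r)}-\phi_{c_*}).$$
Given the full ranking, the expected coefficient of $\phi_{c_j}-\phi_{c_*}$ is $b_j=\sum_r\binom jr\pi^r(1-\pi)^{j-r}h_r$. Put $\lambda=\lambda(\pi)$ and $x(z)=\pi z/(1-(1-\pi)z)$. Summing the binomial series gives
$$b(z):=\sum_jb_jz^j=(1+\lambda x(z))\,h(x(z)).$$
Let $\|\cdot\|_1$ denote the sum of the absolute Taylor coefficients. The series $b=1$ would yield the $\phi$ of the overall top token, whose mean is $\bar\phi$. So the bias is at most $2\|b-1\|_1$, while $\|\hat\phi\|\le1+2\|h\|_1/\pi$.

**The choice of $h$.** Let
$$\Psi(x)=(1-\pi)^4(1-x)^4\exp\Big(-\beta\pi-\frac{\beta x}{1-x}\Big),\qquad h(x)=\frac{1-\Psi(x)}{1+\lambda x}.$$
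At $x_0=-1/\lambda\in[-1,0)$ we have $\Psi(x_0)=1$. For any $g$ analytic in the unit disk, Cauchy–Schwarz and Parseval give
$$\|g\|_1\le|g(0)|+2\sup_{|x|<1}|g'(x)|.\tag{13}$$

**Size.** In the disk, $\operatorname{Re}\frac x{1-x}\ge-\frac12$. The factor $(1-x)^4$ cancels the poles created by two differentiations. Thus $|\Psi'|$ and $|\Psi''|$ are at most $C\beta^2e^{\beta(1/2-\pi)}$, and Eq. (13) bounds $\|\Psi'\|_1$ by the same order.

Since $\|(x^k-x_0^k)/(x-x_0)\|_1\le k$, dividing $\Psi(x)-\Psi(x_0)$ by $x-x_0$ term by term gives $\|h\|_1\le\|\Psi'\|_1/\lambda$.

**Bias.** We have
$$1-b(z)=\Psi(x(z))=\Big(\frac{(1-\pi)(1-z)}{1-(1-\pi)z}\Big)^4\exp\Big(-\frac{\beta\pi}{1-z}\Big).$$
In the disk, $\operatorname{Re}\frac1{1-z}\ge\frac12$ and $|1-(1-\pi)z|\ge\pi$. This function and its derivative are therefore at most $C\beta e^{-\beta\pi/2}$, and Eq. (13) applies again. □

### A.3 THE UPPER BOUNDS

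**SGD.** Suppose stochastic gradients $g_i$ of $L$ have conditional bias at most $b$ and second moment at most $G^2$. Run projected SGD from 0 with step size $s=1/(G\sqrt n)$, and let $\theta^*$ minimize $L$ on the ball. Telescoping squared distances gives
$$\sum_{i\le n}\langle g_i,\theta_i-\theta^*\rangle\le\frac1{2s}+\frac s2\sum_{i\le n}\|g_i\|^2 .$$
By convexity, the average iterate has expected excess risk at most
$$G/\sqrt n+2b.\tag{14}$$

**The cap.** Sample band $j$ with probability $\pi_j=\rho_j-1/\log n$. By Hoeffding's inequality, the sample exceeds $\rho_j|T_j|$ with probability at most $\exp(-2|T_j|/\log^2n)\le n^{-2}$. If this ever happens, the learner stops before querying and returns 0. The function $L$ is 2-Lipschitz, so this adds at most $2J/n$ to Eq. (14).

**Theorem 1.** Let $\ell=\sum_j\kappa_j\gamma(\pi_j)$. Lemma 1 gives $\Lambda\le\ell\le\Lambda+O(1/\log n)$. Eq. (6) gives $\eta\ge(1-\ell)m_0$ and $m_0\ge1/(1+\kappa)$.

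If $\Lambda<1$, use $\nabla\mathcal L_{\rm LSS}$. Since $B\le2$ and $\|\nabla\mathcal L_{\rm CE}\|\le2$, Eq. (5) bounds its second moment by $4/\eta^2$. Eq. (14), with $b=0$ and $G=2(1+\kappa)/(1-\ell)$, proves the upper bound in (a).

If $\Lambda\ge1$, subtract $\phi_t$ from the estimator of Cor. 1(ii), with $U=(\log n)/(2\ell)$. Both terms of Eq. (14) are $O(n^{-1/(2\ell)}\log n)$, and $n^{-1/(2\ell)}=O(n^{-1/(2\Lambda)})$. This proves the upper bounds in (b) and (c).

**Theorem 2.** Let $\pi=\rho-1/\log n$. If $\rho>1/2$, use Prop. 1(iii) in Eq. (14). Otherwise use $\hat\phi-\phi_t$ from Prop. 2 with $\beta=(\log n)/(1-\pi)$. Both terms of Eq. (14) are then $O(\beta^2n^{-\pi/(2-2\pi)})$. Replacing $\pi$ by $\rho$ in the exponent costs a constant factor. □

### A.4 THE LOWER BOUNDS

Let $\Phi$ be the kernel that maps $k\in\mathbb N^J$ to independent counts $Y_j\sim\mathrm{Bin}(k_j,\rho_j)$. Call $(\nu,\Delta)$ an *$\varepsilon$-pair* if $\nu$ is a finitely supported distribution on $\mathbb N^J$, $\Delta$ is a signed measure of total mass zero with $|\Delta|\le\nu$, and
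$$\sum_Y\frac{(\Delta\Phi)(Y)^2}{(\nu\Phi)(Y)}\le\varepsilon^2 .$$

**Lemma 3** (from learning to binomial thinning). *Let $(\nu,\Delta)$ be an $\varepsilon$-pair, where $\rho_j=1$ is allowed.*

*(i) Let $r\in(0,1]$, and let $\omega_j>0$ satisfy $k_j\omega_j\le e^{-2r}\kappa_j$ on the support of $\nu$. If $\delta=\sum_k\Delta_k/(1+k\cdot\omega)>0$, then under Eq. (6),*
$$R_n\ge\frac r{13}\min\Big\{\delta^2,\frac{\delta}{\varepsilon\sqrt n}\Big\}.$$

*(ii) If $J=1$ and $\Delta_0>0$, then without Eq. (6), $R_n\ge\frac{\Delta_0}{13}\min\{1,1/(\varepsilon\sqrt n)\}$.*

*Proof.* We use a hypercube of problems, as in Assouad's method.

**The problems.** Fix a dimension $d$ and draw $v$ uniformly from $\{\pm1\}^d$. Problem $v$ generates a position as follows.

1. Draw $i\in[d]$ and $\xi\in\{\pm1\}$ uniformly, and then draw $k\sim\nu+\xi v_i\Delta$.
2. Let the target be a fixed head token, with score $r\xi\theta_i$.
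3. Throw $k_j$ balls independently and uniformly onto the tokens of $T_j$.
4. Give every non-target token weight $\zeta>0$, plus $\omega_j$ for each band-$j$ ball it holds. These weights do not depend on $\theta$.

The target has weight at least $e^{-r}$, so in case (i) Eq. (6) holds for small $\zeta$. The loss is $\log(1+We^{-r\xi\theta_i})$, where $W$ is the total non-target weight. As $\zeta\to0$, $W\to k\cdot\omega$. The bound below is continuous in $\zeta$, so we write it at $\zeta=0$.

**What the learner sees.** Given $(i,\xi,k)$, ball counts are exchangeable within each band and independent across bands and positions. We may therefore answer the learner's $m$th new query to a band with that band's $m$th count, without changing the law of the interaction.

Let $M_j=\lfloor\rho_j|T_j|\rfloor$. The first $M_j$ counts have total $\mathrm{Bin}(k_j,M_j/|T_j|)$, which is a further thinning of $Y_j$. Given that total, they are uniform multinomial whatever $k$ is. Hence every learner can be simulated from a dataset $\mathcal D$ of $n$ independent triples $(i,\xi,Y)$.

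Under any $v$, one triple has $\chi^2$ divergence at most $\varepsilon^2$ from the law obtained with $\Delta=0$. The mutual information therefore satisfies $I(v;\mathcal D)\le n\varepsilon^2$. Pinsker's inequality and the independence of the $v_i$ give
$$\mathbb E\big\|\mathbb E[v\mid\mathcal D]\big\|^2\le2\sum_iI(v_i;\mathcal D)\le2n\varepsilon^2 .$$

**Excess risk.** Direct differentiation gives $\nabla L_v(0)=(r\delta/d)\,v$. By convexity and $\|\hat\theta\|\le1$,
$$\mathbb E\big[L_v(\hat\theta)-L_v(0)\big]\ge-\frac{r\delta}d\sqrt{2n\varepsilon^2}.$$
Let $q\le1/4$ be the largest second derivative of $x\mapsto\log(1+(k\cdot\omega)e^{-x})$ over $|x|\le1$ and $k$ in the support of $\nu$. Taylor's theorem gives
$$L_v(-v/\sqrt d)-L_v(0)\le-\frac{r\delta}{\sqrt d}+\frac{qr^2}{2d}.$$
Subtracting,
$$R_n\ge\frac{r\delta}{\sqrt d}\Big(1-\sqrt{2n\varepsilon^2/d}\Big)-\frac{qr^2}{2d}.\tag{15}$$

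For (i), take $d=\lceil\max\{\delta^{-2},32n\varepsilon^2\}\rceil$. Eq. (15) is then at least $5r\delta/(8\sqrt d)$. Since $\delta\le1$, $d$ is at most twice the maximum, which gives the claim.

For (ii), take $r=1$ and $d=\lceil\max\{1,32n\varepsilon^2\}\rceil$, and let $\omega_1\to\infty$. Then $\delta\to\Delta_0$ and $q\to0$ in Eq. (15). □

The pair that reaches the threshold comes from a binomial law with a *negative* success probability.

**Lemma 4** (a signed binomial). *Fix $r\in(0,1]$, $u>0$, and numbers $a_j>0$ and $x_j>1$. Let $K_j\le e^{-2r}\kappa_ju/a_j$ be nonnegative integers, and put*
$$N=\prod_j(2x_j-1)^{K_j},\qquad X=\prod_j\Big(1+\frac{x_j^2}{\lambda(\rho_j)}\Big)^{K_j/2},$$
$$F=e^{-u}\prod_j\big(x_j-(x_j-1)e^{-a_j}\big)^{K_j}.$$
*If $F\ge2$, then under Eq. (6),*
$$R_n\ge\frac r{208}\min\Big\{\frac{F^2}{N^2},\frac F{X\sqrt n}\Big\}.$$

*Proof.* Let $\mu$ be the signed measure with generating function $\prod_j(x_j-(x_j-1)z_j)^{K_j}$. Its total mass is 1, and $\sum_k|\mu_k|=N\ge1$. Let $\mathbf 1_K$ be the point mass at $K=(K_j)$, and set
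$$\nu=\frac{|\mu|}{2N}+\frac{\mathbf 1_K}2,\qquad\Delta=\frac{\mu-\mathbf 1_K}{2N}.$$
Then $\nu$ is a distribution, $\Delta$ has mass zero, and $|\Delta|\le\nu$.

Thinning replaces $z_j$ by $1-\rho_j+\rho_jz_j$. So $\mu\Phi$ is given by the binomial formula with parameters $K_j$ and $\rho_j'=\rho_j(1-x_j)$. By the binomial theorem,
$$\sum_Y\frac{(\mu\Phi)(Y)^2}{(\mathbf 1_K\Phi)(Y)}=\prod_j\Big(\frac{\rho_j'^2}{\rho_j}+\frac{(1-\rho_j')^2}{1-\rho_j}\Big)^{K_j}=X^2 .$$
Since $\nu\Phi\ge\frac12\mathbf 1_K\Phi$, we get $\sum_Y(\Delta\Phi)^2/(\nu\Phi)\le(X^2-1)/(2N^2)$. Thus $(\nu,\Delta)$ is an $\varepsilon$-pair with $\varepsilon=X/N$.

Take $\omega_j=a_j/u$. Then
$$\sum_k\frac{\mu_k}{1+k\cdot\omega}=\int_0^\infty e^{-s}\prod_j\big(x_j-(x_j-1)e^{-s\omega_j}\big)^{K_j}\,ds\ \ge\ F .$$
The inequality holds because the product is positive and nondecreasing in $s$, so the range $s\ge u$ alone contributes at least $F$. Therefore $\delta\ge(F-1)/(2N)\ge F/(4N)$, and Lemma 3(i) applies. □

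**Lower bounds in Theorem 1(a) and (b).** Give the learner every token, so that $\Phi$ is the identity. Let $\nu$ be uniform on $\{0,e_1\}$ and let $\Delta=\frac12n^{-1/4}(\mathbf 1_0-\mathbf 1_{e_1})$. This is an $\varepsilon$-pair with $\varepsilon=n^{-1/4}$. With $r=1$ and $\omega_1=e^{-2}\kappa_1$, the gap $\delta$ is a fixed positive multiple of $n^{-1/4}$. Lemma 3(i) gives $R_n\ge c/\sqrt n$.

**Lower bound in Theorem 1(c).** Choose $r\in(0,1]$ with $\Lambda'=e^{-2r}\Lambda>1$. Write $\gamma_j=\gamma(\rho_j)$ and $\lambda_j=\lambda(\rho_j)$. On bands with $\gamma_j=0$, set $K_j=0$. On the others, let $a_j$ attain the supremum in Eq. (3), and set
$$x_j=\lambda_j(e^{a_j}-1),\qquad K_j=\lfloor e^{-2r}\kappa_ju/a_j\rfloor .$$
Eq. (8) gives
$$1+x_j^2/\lambda_j=1+x_j(e^{a_j}-1)=e^{2a_j(1+\gamma_j)}.$$
The right side exceeds $e^{2a_j}$, so $x_j>e^{a_j}+1>1$, as Lemma 4 requires.

By the same identity, band $j$ contributes $e^{K_ja_j(1+\gamma_j)}$ to $X$ and $e^{K_ja_j(1+2\gamma_j)}$ to $F$. Hence
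$$\frac FX=\exp\Big(-u+\sum_jK_ja_j\gamma_j\Big)\ge c\,e^{(\Lambda'-1)u},$$
where $c>0$ accounts for rounding and does not depend on $u$. Since $X\ge1$, we have $F\ge2$ for large $u$. Also $N\le e^{Du}$, with
$$D=\sum_{j:\gamma_j>0}\frac{\kappa_j\log(2x_j-1)}{a_j}.$$
Lemma 4 now gives $R_n\ge c'\min\{e^{-2Du},\,e^{(\Lambda'-1)u}/\sqrt n\}$. Taking $u=(\log n)/(2(2D+\Lambda'-1))$ equates the two terms and yields
$$R_n\ge c'\,n^{-1/2+\alpha},\qquad\alpha=\frac{\Lambda'-1}{2(2D+\Lambda'-1)}>0 .$$
This completes the proof of Theorem 1. □

**Lower bound in Theorem 2.** For $\rho\ge1/2$, the bound $c/\sqrt n$ above suffices, because dropping Eq. (6) only adds problems. For $\rho<1/2$ we use Lemma 6 of Polyanskiy & Wu (2021), which they derive from Polyanskiy et al. (2017):

> There are $c,\varepsilon_0>0$, depending on $\rho$, such that for each $\varepsilon\le\varepsilon_0$ there exist finitely supported distributions $\nu',\nu''$ on $\mathbb N$ with $\chi^2(\nu''\Phi\,\|\,\nu'\Phi)\le\varepsilon^2$ and $\nu''_0-\nu'_0\ge c\,(\varepsilon/\log(1/\varepsilon))^{\rho/(1-\rho)}$.

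Then $\nu=(\nu'+\nu'')/2$ and $\Delta=(\nu''-\nu')/2$ form an $\varepsilon$-pair. Lemma 3(ii) at $\varepsilon=n^{-1/2}$ gives $R_n\ge c'(\sqrt n\log n)^{-\rho/(1-\rho)}$. Since $\rho/(1-\rho)<1$, this completes the proof of Theorem 2. □

**Remark 1** (far below the threshold). For one band and any fixed $\kappa>0$, the attainable exponent tends to zero with the coverage. In Lemma 4 take $r=a_1=1$, $x_1=\sqrt\lambda$, $K_1=\lceil\log n/\log\lambda\rceil$ and $u=e^2K_1/\kappa$, where $\lambda=\lambda(\rho)$. Let $b=e^{-e^2/\kappa}(1-e^{-1})/2$. Then $F\ge(2b\sqrt\lambda)^{K_1}$, $N\le(2\sqrt\lambda)^{K_1}$ and $X=2^{K_1/2}$. Once $b\sqrt\lambda\ge1$, the lemma gives
$$R_n\ge\frac{b^{2K_1}}{208}\ge\frac{b^2}{208}\,n^{-2\log(1/b)/\log\lambda}.$$
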